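# Gradient flow with a vanishing leak on orthogonal inputs: minimum norm at any width

Claude

*Autonomous unpublished manuscript*

**Abstract.** On orthogonal inputs, gradient flow from a small random initialisation brings a one-hidden layer ReLU network to a minimum norm interpolator only when the width is exponential in the number of samples. This article asks what remains of this picture when the activation has a very small leak. For a slope $\alpha$ and an initialisation scale $\lambda$, the answer depends on $\kappa=\alpha\ln(1/\lambda)$. In the window $\lambda\ll\kappa\ll1$, the flow generically reaches the minimum norm with as few as two neurons, and both ends of the window are of the right order. Above it, the neurons drift while the loss is on a plateau, and we compute the selected interpolator explicitly. For $\lambda\ll\alpha\ll1$, our estimates require only a polynomially small initialisation.

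## 1 Introduction

Orthogonal inputs form one of the few regression settings where the interpolator selected by a non-linear network is known. Boursier, Pillaud-Vivien and Flammarion (2022) proved that a shallow ReLU network, trained from a vanishing initialisation, converges there to an interpolator of minimal $\ell_2$ norm. They need a neuron that is initially active on every positively labelled input, and another for the negative labels. The reason is that, on orthogonal inputs, a negative ReLU preactivation never moves.

This obstruction relies on a slope being exactly zero. *What does the flow select when the slope is positive but very small?* We show that a leak has two effects, on very different scales. It revives negative preactivations, which removes the need for a large width. It also lets neurons fit labels of the wrong sign, at a large cost in norm.

**Implicit bias on orthogonal inputs.** For the ReLU, a logarithmic width suffices to reach zero loss (Dana et al., 2025), but an exponential width is necessary to reach the minimum norm (Boursier et al., 2026). Closest to our work, Town et al. (2026) describe the limiting ReLU trajectory at intermediate widths and show that the final norm is within a constant factor of the minimum. With a suitable leak, we obtain a factor $1+o(1)$ at every fixed width $m\ge2$.

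**Leaky activations.** For classification of nearly orthogonal data with a fixed slope, Frei et al. (2023) and Kou et al. (2023) prove a bias towards low rank. Azulay et al. (2021) study regression with a single leaky neuron. On the basis of an example of Lyu et al. (2021), Boursier et al. (2022) suggested that their theorem might fail for leaky activations. We confirm this for a fixed small slope. To our knowledge, the joint limit of small slope and small initialisation has not been studied.

**Dynamics at small initialisation.** Small neurons align before they grow (Maennel et al., 2018; Boursier and Flammarion, 2025). Training is then usually described as a sequence of jumps between saddles, with the grown neurons at rest between jumps (Kunin et al., 2025; Town et al., 2026). When $\kappa$ is of order one, this description fails: the grown neurons travel a distance of order one during the plateau.

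### 1.1 Main contributions

- For $\lambda\ll\alpha\ll1$, we prove convergence to an explicit interpolator, up to an error that is uniform in $\kappa$. Its norm is asymptotically minimal if and only if $\kappa\to0$ (Theorem 1).
- We show that the slope at which the ReLU obstruction disappears is of order $\lambda/\ln(1/\lambda)$ (Theorem 2).
- We describe the trajectory, including the drift along the plateau (Section 4).

### 1.2 Notations

Norms are Euclidean and a prime denotes a time derivative. For a vector $v$, we set $v^+=\max(v,0)$ and $v^-=\max(-v,0)$. Scalar functions and inequalities apply to vectors entrywise. Differential relations hold for almost every time. Throughout,
$$\ell=\ln(1/\lambda),\qquad \kappa=\alpha\ell,\qquad \eta=\lambda/\alpha,\qquad \varepsilon=\alpha+\eta .$$

## 2 Setup and preliminaries

### 2.1 Leaky network and training loss

**Model.** For $0<\alpha<1$, let $\sigma(u)=\max(u,\alpha u)$ and
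$$h_\theta(x)=\sum_{j=1}^m a_j\sigma(\langle w_j,x\rangle),\qquad L(\theta)=\frac1{2n}\sum_{k=1}^n(h_\theta(x_k)-y_k)^2,$$
where $\theta=(a_j,w_j)_{j\le m}$ and $w_j,x_k\in\mathbb R^d$. Let $I_\pm=\{k:\pm y_k>0\}$, and let $P$ and $Q$ be the norms of $(y_k)_{k\in I_+}$ and $(y_k)_{k\in I_-}$.

**Assumption 1.** The inputs $x_1,\dots,x_n$ are orthonormal.

**Assumption 2.** We have $y_0:=\min_k|y_k|>0$ and $P>Q>0$.

The case $P<Q$ is symmetric. We use the two unit vectors
$$e_+=\frac1P\sum_{k\in I_+}|y_k|x_k,\qquad e_-=\frac1Q\sum_{k\in I_-}|y_k|x_k .$$

**Gradient flow.** We study $\theta'\in-n\,\partial L(\theta)$, where $\partial$ is the Clarke subdifferential. The factor $n$ only rescales time. We write $u_{jk}=\langle w_j,x_k\rangle$, $h_k=h_\theta(x_k)$ and $r_k=y_k-h_k$.

### 2.2 Initialisation and preliminary properties

We take $w_j(0)=\lambda g_j$ and $a_j(0)=\mathsf s_j\lambda\|g_j\|$, where $\mathsf s_j=\pm1$ and all $\langle g_j,x_k\rangle$ are non-zero. Let $J_\pm=\{j:\mathsf s_j=\pm1\}$. For a sign $s$ and $j\in J_s$, set
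$$b_j=\Big(\sum_{k\in I_s:\ \langle g_j,x_k\rangle>0}y_k^2\Big)^{1/2},\qquad b_s=\max_{j\in J_s}b_j .$$

**Assumption 3.** For each sign $s$, there are $j\in J_s$ and $k\in I_s$ with $\langle g_j,x_k\rangle>0$.

For independent standard Gaussian $g_j$ and uniform signs, this holds with probability at least $1-2(3/4)^m$. For two neurons of opposite signs, it holds with probability at least $1-2^{-|I_+|}-2^{-|I_-|}$.

The analysis rests on stretching the negative preactivations. Define
$$z_{jk}=u_{jk}^+-u_{jk}^-/\alpha,\qquad \psi(z)=\max(z,\alpha^2z),$$
so that $\sigma(u_{jk})=\psi(z_{jk})$. Let $d_{jk}$ equal $1$ if $u_{jk}>0$ and $\alpha$ otherwise, and let $M_k=\sum_ja_j^2d_{jk}^2$.

**Lemma 1.** *The flow exists for all times and is unique. It satisfies $a_j=\mathsf s_j\|w_j\|\ne0$ and*
$$z_j'=a_jr,\qquad a_j'=\langle r,\psi(z_j)\rangle,\tag{1}$$
$$r'=-\Big(\operatorname{diag}(M)+\sum_j\psi(z_j)\psi(z_j)^\top\Big)r,\qquad -\tfrac12(\|r\|^2)'=\|\theta'\|^2\ge\sum_kM_kr_k^2 .\tag{2}$$

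No activation pattern appears in the equation for $z_j$, which has the form of a straight-through update (Bengio et al., 2013). In exchange, the initial value of $z_j$ has size $\eta$ instead of $\lambda$.

## 3 Convergence and implicit bias characterisation

### 3.1 Main results

Let $\xi_{\max}=\operatorname{arsinh}(Q/(\alpha P))$. For $0\le\xi\le\xi_{\max}$, let $\mathcal M(\xi)$ be the set of networks with $a_j=\mathsf s_j\|w_j\|$ such that

- the $w_j$, $j\in J_+$, are non-negative multiples of $e_+-\sinh(\xi)\,e_-$, and $\sum_{J_+}\|w_j\|^2=P\cosh\xi$;
- the $w_j$, $j\in J_-$, are non-negative multiples of $e_-$, and $\sum_{J_-}\|w_j\|^2=Q-\alpha P\sinh\xi$.

These networks interpolate the data, and $\frac12\|\theta\|^2$ equals
$$\mathcal N(\xi)=P\cosh\xi+Q-\alpha P\sinh\xi .$$
The choice $\xi=0$ is nearly optimal (Appendix B):
$$\frac{P+Q}{\sqrt{1+\alpha^2}}\le\min_{L(\theta)=0}\tfrac12\|\theta\|^2\le P+Q.\tag{3}$$

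Let $K\ge2$ be an upper bound on $n$, $m$, $(\sum_j\|g_j\|^2)^{1/2}$, $\max_k|y_k|$, $1/y_0$, $P/(P-Q)$ and $\exp(P/Q)$. We also require Assumption 3 to hold with $\langle g_j,x_k\rangle\ge1/K$.

**Theorem 1.** *There is an absolute constant $C_0$ such that the following holds. Under Assumptions 1–3, if $\varepsilon\le K^{-C_0}$, the flow converges to some $\theta^\infty$ with $L(\theta^\infty)=0$. Define $\xi=\min(\xi_\kappa,\xi_{\max})$, where*
$$\xi_\kappa+\tanh\xi_\kappa=2\kappa\Big(1-\frac QP\Big).\tag{4}$$
*Then*
$$\operatorname{dist}\big(\theta^\infty,\mathcal M(\xi)\big)\le\varepsilon^{1/11}\sqrt{P\cosh\xi},\qquad\Big|\frac{\|\theta^\infty\|^2}{2\,\mathcal N(\xi)}-1\Big|\le2\varepsilon^{1/11}.$$

The second theorem treats smaller slopes.

**Theorem 2.** *Fix the data and $(g_j,\mathsf s_j)_j$ satisfying Assumptions 1–3, and let $\lambda\to0$.*

*(i) Suppose that, for each $s$ and each $k\in I_s$, some $j\in J_s$ has $\langle g_j,x_k\rangle>0$. There is $c>0$ such that, if $0<\kappa\le c\lambda$, the flow converges to an interpolator, every initially negative preactivation stays negative, and*
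$$\tfrac12\|\theta^\infty\|^2\ge P^2/b_++Q^2/b_--o(1).$$

*(ii) Suppose that $b_+\neq b_-$ and that each of these maxima is attained by a single neuron. If $\kappa/\lambda\to\infty$ and $\kappa\to0$, the flow converges to an interpolator and $\frac12\|\theta^\infty\|^2\to P+Q$.*

**Sketch of proof.** By (1), the displacement of $z_j$ is a weighted sum of past residuals. A neuron therefore forgets its initial activation pattern once its norm is much larger than $\eta$. The positive neurons fit the positive labels around time $\ell/P$, whereas the negative neurons need a time of about $\ell/Q$ to grow. In between, the negative labels pull on the positive neurons with a force of order $\alpha$. These neurons move while keeping the positive labels fitted, and integrating their motion gives (4). The drift stops when the negative neurons emerge, or when no residual is left, which happens at $\xi_{\max}$.

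### 3.2 Discussion

**The four regimes.** As $\alpha,\lambda\to0$, and under their respective assumptions, the theorems give:

| Regime | Learned value of $\frac12\Vert\theta^\infty\Vert^2$ |
|---|---|
| $\kappa\le c\lambda$ | at least $P^2/b_++Q^2/b_--o(1)$ |
| $\lambda\ll\kappa\ll1$ | $P+Q+o(1)$, the minimum |
| $\kappa$ of order $1$ | $P\cosh\xi_\kappa+Q+o(1)$ |
| $\kappa\to\infty$ | $(1+o(1))\min\{\frac{P}{2\mathrm e}\lambda^{-2\alpha(1-Q/P)},\ Q/\alpha\}$ |

For Gaussian $g_j$, Hoeffding's inequality gives $b_+^2\le(\frac12+t)P^2$ outside an event of probability $m\exp(-2t^2P^2/\max_ky_k^2)$, and likewise for $b_-$. Take labels of comparable sizes, $|I_\pm|$ of order $n$, and $\ln n\ll\ln(4/3)\,m$ with $\ln m\ll n$. The first regime then loses a factor of at least $\sqrt2-o(1)$ with high probability as $n\to\infty$.

**Width and scale of initialisation.** The ReLU theorem needs an exponential width, and its authors estimate the admissible scale as $\exp(-\Theta(n))/\sqrt m$. Here $K$ is polynomial in $n,m,d$ for a typical Gaussian initialisation, provided $P/Q$ is bounded and the other label quantities are polynomial. With $\alpha=\sqrt\lambda$, an inverse polynomial $\lambda$ gives the minimum norm up to a factor $1+O(\lambda^{1/22})$. Since $\mathcal M(0)$ consists of minimum norm interpolators for the ReLU, the learned weights are also close to a solution of the original ReLU problem.

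**A smaller initialisation can be worse.** Fix a small $\alpha$ and decrease $\lambda$. Then $\xi$ increases to $\xi_{\max}$, where the network is equivalent to one neuron and its squared norm exceeds the minimum by a factor of order $1/\alpha$. If instead $\alpha\to0$ at fixed $\kappa>0$, the activation converges to the ReLU, but the predictor converges to
$$x\mapsto P\langle e_+-\sinh(\xi_\kappa)e_-,x\rangle^+-Q\langle e_-,x\rangle^+ .$$
A continuum of ReLU interpolators thus arises from infinitesimal leaks and initialisations.

**Limitations.** Equation (1) needs exact orthogonality. We have not optimised the exponents, and the constants in Theorem 2 depend on the data and on the $g_j$. We do not identify the limit when $\kappa/\lambda$ tends to a general positive constant.

## 4 Fine dynamics description: revival and drift

### 4.1 Additional notations

Divide the labels by $P$, divide $\theta$ and the $g_j$ by $\sqrt P$, and multiply time by $P$. After replacing $K$ by $K^3$, we may assume $P_+:=P=1$ and $P_-:=Q=q<1$. Then $\|r\|\le2$ at all times.

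Set $\delta=\varepsilon^{1/10}$, so that $\alpha,\eta\le\delta^{10}$. Except in the proof of Theorem 2, the symbols $O(\cdot)$ and $\lesssim$ hide a factor $K^C$ with $C$ absolute. By the choice of $C_0$, such factors are smaller than any fixed negative power of $\varepsilon$ that we use.

We identify the span of the inputs with $\mathbb R^n$. For a sign $s$, let $\bar s=-s$, $Y_s=P_se_s$ and $r_s=s\,r|_{I_s}$. On $\mathbb R^{I_s}$, the symbol $\perp$ denotes the component orthogonal to $e_s$. With $A_j=|a_j|$, set
$$\rho_s=\langle r_s,e_s\rangle,\qquad R_s(t)=\int_0^t\rho_s,\qquad N_s=\sum_{J_s}A_j^2 .$$
For $j\in J_s$, split $z_j$ into its *own* part $p_j=z_j|_{I_s}$ and its *foreign* part $f_j=-z_j|_{I_{\bar s}}$. With $\chi(f)=\min(f,\alpha^2f)$, Lemma 1 becomes
$$p_j'=A_jr_s,\qquad f_j'=A_jr_{\bar s},\qquad A_j'=\langle r_s,\psi(p_j)\rangle+\langle r_{\bar s},\chi(f_j)\rangle,\tag{5}$$
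$$r_s=Y_s-\sum_{j\in J_s}A_j\psi(p_j)-\sum_{i\in J_{\bar s}}A_i\chi(f_i),\tag{6}$$
$$A_j^2=c_j^2+\|p_j^+\|^2+\alpha^2\|p_j^-\|^2+\alpha^2\|f_j^+\|^2+\|f_j^-\|^2.\tag{7}$$
Here $c_j\le K\lambda$ is the constant norm of the part of $w_j$ orthogonal to the inputs.

We measure the foreign part by $E_j=\|f_j^-\|+\alpha\|f_j\|$, so that $\|\chi(f_j)\|\le E_j\le2A_j$. Initially, $\|p_j\|,\|f_j\|\le K\eta$ and $E_j\le2K\lambda$. From (5) and (7),
$$A_j'\le\big(\|r_s\|+\|r_{\bar s}^-\|+\alpha\|r_{\bar s}\|\big)A_j,\qquad E_j'\le\big(\|r_{\bar s}^-\|+\alpha\|r_{\bar s}\|\big)A_j.\tag{8}$$
Splitting the matrix in (2) into blocks gives
$$\|r_s\|'\le-\Big(\min_{k\in I_s}M_k\Big)\|r_s\|+\|r_{\bar s}\|\sum_{j=1}^m\|\psi(p_j)\|\,\|\chi(f_j)\|.\tag{9}$$
Finally, two conditions will describe a sign $s$ whose labels are not yet fitted:
$$\rho_s\ge\delta^4,\qquad N_s\le2,\qquad N_{\bar s}\le2/\alpha,\tag{C1}$$
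$$\|r_{\bar s}^-\|+\alpha\|r_{\bar s}\|\le2\delta\rho_s.\tag{C2}$$

### 4.2 Training dynamics

Lemmas 2 and 3 are stated under the hypotheses of Theorem 1.

**Revival and first fit.** The first phase ends when the labels of one sign are fitted. We call this sign $1$ and the other sign $2$. Sign $1$ can be negative, because revival may delay the positive neurons. For $j\in J_1$, let $U_j=(p_j,\alpha f_j)$.

**Lemma 2 (First phase).** *There is a finite $t_1$ such that (C1) and (C2) hold for both signs on $[0,t_1]$, and at time $t_1$:*

1. *the first block is fitted: $\|r_1\|\le2\delta^4$, and $N_1,N_2\le1+O(\delta)$;*
2. *foreign parts are small: $E_j\lesssim\delta^6$ for all $j$;*
3. *the neurons of $J_1$ are aligned: $|A_iA_j-\langle U_i,U_j\rangle|\lesssim\eta^{3/5}$ for $i,j\in J_1$;*
4. $\alpha R_2=\kappa P_2/P_1+O(\delta\kappa+\delta)$.

**Drift and second fit.** From then on, the neurons of $J_1$ move as a single neuron, described by one scalar $\zeta$.

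**Lemma 3 (Second phase).** *There is a finite $t_2\ge t_1$ such that (C1) and (C2) hold for $s=2$ on $[0,t_2]$, and $\|r(t_2)\|\le3\delta$. There are also a unit vector $\beta\ge0$ and a function $\zeta$ such that, on $[t_1,t_2]$:*

1. *$w_j=\beta_j\sqrt{P_1/\cosh\zeta}\,(e_1-\sinh(\zeta)e_2)+O(\delta)$ for $j\in J_1$, and $w_j=A_je_2+O(\delta)$ for $j\in J_2$;*
2. $\zeta+\tanh\zeta=2(1+O(\delta))\,\alpha\,(R_2-R_2(t_1))+O(\delta)$;
3. $\rho_2=P_2-N_2-\alpha P_1\sinh\zeta+O(\delta)$.

**Convergence phase.** Like Chatterjee (2022) and Boursier et al. (2022), we finish with a local Polyak–Łojasiewicz argument. We need a scale-invariant form, since $\|\theta\|$ may be large.

**Lemma 4 (Final phase).** *If $\|r(T)\|\le y_0/2$, the flow converges to an interpolator, and for $t\ge T$,*
$$\|\theta(t)-\theta(T)\|\le\frac{6\|r(T)\|}{y_0}\|\theta(T)\|,\qquad\|r(t)\|\le\|r(T)\|\exp\Big(-\frac{y_0^2\,(t-T)}{30\|\theta(T)\|^2}\Big).$$

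## 5 Conclusion and perspectives

On orthogonal inputs, an infinitesimal leak can replace the exponential width that the ReLU needs to reach the minimum norm. Accumulated over the training time, the leak must exceed the size of the initial weights and remain below the size of the final ones. Two questions remain open: the limiting process when $\kappa$ is comparable to $\lambda$, and the extension to inputs whose correlations are small compared with the leak.

# Appendix

## A Main proofs

### A.1 Two lemmas on an unfitted block

For $j\in J_s$, define $G_j(t)=\int_0^tA_j\rho_s$. By (5) and (7), for $j\in J_s$ and $i\in J_{\bar s}$,
$$G_j=\langle p_j-p_j(0),e_s\rangle\le A_j+K\eta,\qquad\alpha\int_0^tA_i\rho_s=\alpha\langle f_i-f_i(0),e_s\rangle\le A_i+K\lambda.\tag{10}$$

**Lemma 5.** *Suppose (C1) holds on $[0,T]$. On this interval, for $j\in J_s$ and $i\in J_{\bar s}$:*

1. *$r_s\ge\rho_se_s/2$, $\ \|p_j^-\|\lesssim\eta$ and $\|f_i^-\|\lesssim\lambda$;*
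2. $\|r_s^\perp\|+\|p_j^\perp\|+\alpha\|f_i^\perp\|\lesssim\eta^{4/5}\le\delta^8$;
3. *$\int_0^TA_j\lesssim\delta^{-4}$ and $\alpha R_s\le\kappa+\delta$.*

*Proof.* By (10) and (C1), we have $\int A_j\lesssim\delta^{-4}$ and $\int A_i\lesssim\alpha^{-3/2}\delta^{-4}$. Hence $\int N_s\lesssim\delta^{-4}$ and $\int N_{\bar s}\lesssim\alpha^{-2}\delta^{-4}$.

The inequality $r_s\ge\rho_se_s/2$ is strict at time $0$. While it holds, $p_j$ and $f_i$ increase entrywise, which gives the bounds on $p_j^-$ and $f_i^-$. Equation (6) then reads
$$r_s=Y_s-\sum_{J_s}A_jp_j-\alpha^2\sum_{J_{\bar s}}A_if_i+\mathrm{err},\qquad\|\mathrm{err}\|^2\lesssim\eta^2N_s+\lambda^2N_{\bar s}.$$
Let $W=\sum_{J_s}\|p_j^\perp\|^2+\alpha^2\sum_{J_{\bar s}}\|f_i^\perp\|^2$. Since $Y_s^\perp=0$,
$$W'=2\langle r_s^\perp,\mathrm{err}-r_s^\perp\rangle\le\tfrac12\|\mathrm{err}\|^2 .$$
As $W(0)\lesssim\eta^2$ and $\lambda/\alpha=\eta$, we get $W\lesssim\eta^2\delta^{-4}\le\eta^{8/5}$. Therefore
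$$\|r_s^\perp\|\le\sqrt{(N_s+\alpha^2N_{\bar s})W}+\|\mathrm{err}\|\lesssim\eta^{4/5}.$$
Every entry of $\rho_se_s/2$ is at least $\delta^4/(2K)$. The inequality $r_s\ge\rho_se_s/2$ thus remains strict, and items 1 and 2 hold up to $T$.

To bound $R_s$, take $j\in J_s$ and $k\in I_s$ with $p_{jk}(0)\ge\lambda/K$. By item 1,
$$dG_j/dR_s=A_j\ge p_{jk}\ge(\lambda+G_j/2)/K.$$
So $G_j\ge2K\eta$ once $R_s\ge R^0:=2K\ln(1+K/\alpha)$. Afterwards, (10) gives $dG_j/dR_s\ge G_j-K\eta$, and hence
$$K\eta\exp(R_s-R^0)\le G_j-K\eta\le A_j\le K.$$
Thus $R_s\le R^0+\ln(1/\eta)\le R^0+\ell$, and $\alpha R^0\le\delta$. ∎

**Lemma 6.** *Suppose (C1) and (C2) hold on $[0,T]$. On this interval:*

1. *$E_j\lesssim\delta$ and $w_j=A_je_s+O(\delta)$ for $j\in J_s$, and $\sum_{J_s}A_j\langle\psi(p_j),e_s\rangle=N_s+O(\delta)$;*
2. $\int_0^T\rho_s\sqrt{N_s}\le5$;
3. *if $N_s(T)\ge\delta$, then $\alpha R_s(T)=\kappa+O(\delta\kappa+\delta)$.*

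*Proof.* Lemma 5 gives $p_j=G_je_s+O(\delta^8)$, and (8) gives $E_j\le2K\lambda+2\delta G_j$. The maps $\psi$ and $z\mapsto u$ are $1$-Lipschitz and fix non-negative vectors. Hence $\psi(p_j)=G_je_s+O(\delta^8)$ and
$$|A_j-G_j|\le\|w_j-G_je_s\|\lesssim\delta G_j+\delta^8 .$$
Item 1 follows, since $G_j\lesssim1$.

View $A$ and $G$ as vectors indexed by $J_s$. The norm $\|G\|$ is increasing. The period where $\|G\|\le\delta$ contributes at most $\sum_jG_j\le\sqrt m\,\delta\le1$ to the integral in item 2. Afterwards $\|A-G\|\le\|G\|/4$, so that $\|G\|<2$ and
$$\|G\|'=\rho_s\langle A,G\rangle/\|G\|\ge\tfrac34\rho_s\|G\|\ge\tfrac35\rho_s\sqrt{N_s}.$$
This second period contributes at most $10/3$.

Finally, $\|r_s\|\le(1+\delta)\rho_s$ by Lemma 5, so (8) gives $N_s\le K^2\lambda^2\exp(2(1+3\delta)R_s)$. If $N_s(T)\ge\delta$, then $\alpha R_s(T)\ge\kappa-3\delta\kappa-\delta$. Lemma 5 gives the matching upper bound. ∎

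### A.2 Phase 1: proof of Lemma 2

Let $t_1$ be the first time at which $\min_s\rho_s=\delta^4$ or $\max_sN_s=2$. Up to $t_1$, (C1) holds for both signs. Lemma 5 bounds $R_s$, so $t_1$ is finite. It also gives $r_\pm\ge0$, so (C2) holds because $2\alpha\le2\delta^5$.

By (8), $E_j\lesssim\lambda+\alpha\int A_j\lesssim\delta^6$, which is item 2. Equation (6) and Lemma 6 give $\rho_s=P_s-N_s+O(\delta)$, so $N_s\le1+O(\delta)<2$. Some sign, which we call $1$, therefore has $\rho_1(t_1)=\delta^4$. Item 1 follows from Lemma 5.

For item 3 we use an approximate form of the conservation law of linear networks (Arora et al., 2018; Du et al., 2018). Let $D=(r_1,\alpha r_2)$. For $j\in J_1$, we have $U_j'=A_jD$ and
$$A_j'=\langle D,U_j\rangle+(1-\alpha^2)\big(\langle r_1,p_j^-\rangle-\langle r_2,f_j^-\rangle\big)=\langle D,U_j\rangle+O(\eta).$$
Thus $(A_iA_j-\langle U_i,U_j\rangle)'=O(\eta(A_i+A_j))$. The initial value is $O(\eta^2)$, and integration gives $O(\eta\delta^{-4})=O(\eta^{3/5})$.

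Since $|\rho_s-P_s|\le N_++N_-$, we have $R_s(t_1)=P_st_1+O(\delta^{-4})$ for both signs. Moreover $N_1(t_1)=P_1+O(\delta)\ge\delta$, so Lemma 6 gives $\alpha R_1(t_1)=\kappa+O(\delta\kappa+\delta)$. Eliminating $t_1$ proves item 4. ∎

### A.3 Phase 2: proof of Lemma 3

Let $X=\|r_1\|$ and $\Gamma(t)=\int_{t_1}^t(X+\alpha\|r_2\|)$. The inequalities
$$N_2<2,\qquad N_1<2/\alpha,\qquad X<\delta^2,\qquad\Gamma<\tfrac1{100}\ln(1/\eta)\tag{11}$$
hold at $t_1$. Let $t_2$ be the first time $t\ge t_1$ at which $\rho_2\le\delta$ or one of them fails.

Conditions (C1) and (C2) hold for $s=2$ on $[0,t_2]$, so Lemmas 5 and 6 apply. In particular $t_2$ is finite, $r_2\ge0$, $\|r_2\|\le2\rho_2$, and $\|f_j^-\|\lesssim\lambda$ for $j\in J_1$. We now work on $[t_1,t_2]$ and show that (11) still holds at $t_2$.

**First step: reduction to one neuron.** By (8) and (11), $\sqrt{N_1}\lesssim\eta^{-0.01}$. For $j\in J_1$, fix $\beta_j=A_j(t_1)/\sqrt{N_1(t_1)}$, and define
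$$Z=(Z_1,Z_2)=\sum_{J_1}\beta_jU_j,\qquad\Delta^2=\sum_{J_1}\|U_j-\beta_jZ\|^2=\sum_{J_1}\|U_j\|^2-\|Z\|^2 .$$
At $t_1$, both terms on the right equal $N_1+O(\eta^{3/5})$ by Lemma 2. So $\Delta(t_1)\lesssim\eta^{0.3}$.

The function $\Phi(p,v)=(\|p^+\|^2+\alpha^2\|p^-\|^2+\|v\|^2)^{1/2}$ is $1$-Lipschitz and positively homogeneous. By (7), $A_j=\Phi(U_j)+O(\lambda)$. With $\nu=\Phi(Z)$ and $A=(A_j)_{j\in J_1}$, this gives $\|A-\nu\beta\|\le\Delta+O(\lambda)$. Now
$$(U_j-\beta_jZ)'=(A_j-\beta_j\langle\beta,A\rangle)D,$$
and $A-\langle\beta,A\rangle\beta$ is an orthogonal projection of $A-\nu\beta$. Therefore $\Delta'\le(\Delta+O(\lambda))\Gamma'$, and Grönwall's lemma yields $\Delta\lesssim\omega:=\eta^{0.29}$.

Set $v=\langle Z_2,e_2\rangle$. Lemma 5 gives $\|Z_2^\perp\|\lesssim\omega$. Hence $\nu\lesssim\eta^{-0.01}$ and, for $j\in J_1$,
$$A_j=\beta_j\nu+O(\omega),\qquad p_j=\beta_jZ_1+O(\omega),\qquad\alpha f_j=\beta_jve_2+O(\omega).\tag{12}$$

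**Second step: the drift.** Insert (12) in (6) for $s=1$. Since $X\le\delta^2$ and $E_i\lesssim\delta$ on $J_2$, we obtain $\nu\psi(Z_1)=Y_1+O(\delta)$. Thus $Z_1>0$ and
$$\nu Z_1=Y_1+O(\delta).\tag{13}$$
Multiplying $\nu^2=\|Z_1\|^2+v^2+O(\omega^2)$ by $\nu^2$ gives $\nu^4-v^2\nu^2=P_1^2(1+O(\delta))$. Define $\zeta$ through the increasing bijection
$$v=\sqrt{P_1}\,\frac{\sinh\zeta}{\sqrt{\cosh\zeta}},\qquad\frac{dv}{d\zeta}=\tfrac12\sqrt{P_1\cosh\zeta}\,\Big(1+\frac1{\cosh^2\zeta}\Big).$$
The positive root of $x^2-v^2x=P_1^2$ is $P_1\cosh\zeta$, so
$$\nu^2=(1+O(\delta))P_1\cosh\zeta,\qquad\nu v=(1+O(\delta))P_1\sinh\zeta.\tag{14}$$
By (12), $w_j=\beta_j(Z_1-ve_2)+O(\omega)$ for $j\in J_1$. Together with (13), (14) and Lemma 6, this proves item 1.

Next, $v'=\alpha\langle\beta,A\rangle\rho_2=(1+O(\delta))\alpha\nu\rho_2$, that is,
$$(\zeta+\tanh\zeta)'=2(1+O(\delta))\alpha\rho_2 .$$
Lemma 2 gives $\zeta(t_1)=O(\delta)$. This proves item 2 and shows that $\zeta\ge-O(\delta)$.

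**Third step: the second block.** For $j\in J_1$, we have $\chi(f_j)=\alpha^2f_j+O(\lambda)$. By (6), (12) and Lemma 6,
$$0<\rho_2=P_2-N_2-\alpha\nu v+O(\delta).$$
With (14) and $\zeta\ge-O(\delta)$, this gives $N_2\le1+O(\delta)$ and $\alpha P_1\sinh\zeta\le1+O(\delta)$. Item 3 follows, as does $\alpha N_1\le1+O(\delta)$. The first two inequalities of (11) therefore remain strict.

**Fourth step: the first block stays fitted.** We may assume $t_2>t_1$, so that $\rho_2\ge\delta$ on the interval. If $j\in J_1$ and $p_{jk}\le0$, then (12) and (13) give $\beta_j\lesssim\omega\nu$, hence $A_j\lesssim\omega\nu^2\lesssim\delta$. So, for all $k\in I_1$,
$$M_k\ge N_1-O(\delta)\ge\mu:=q/2 .$$
For $j\in J_1$, we also have $\|\psi(p_j)\|\lesssim1/\nu$ and $\|\chi(f_j)\|\le\alpha A_j+O(\lambda)\lesssim\alpha\nu$. Let $E=(\sum_{J_2}E_i^2)^{1/2}$. For some constant $\gamma\lesssim\alpha$, (9) and (8) become
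$$X'\le-\mu X+2\rho_2\big(\gamma+\sqrt{N_2}\,E\big),\qquad E'\le2\sqrt{N_2}\,X.\tag{15}$$
Set $\tilde X=(X-2\delta^4)^+$. Since $2\rho_2\gamma\le2\mu\delta^4$, $\rho_2\ge\delta$ and $N_2\le2$,
$$\tilde X'\le-\mu\tilde X+2\rho_2\sqrt{N_2}\,E,\qquad E'\le4\delta^3\rho_2\sqrt{N_2}+3\tilde X .$$
The function $S=\delta^3+E+3\tilde X/\mu$ thus satisfies $S'\le(6/\mu)\rho_2\sqrt{N_2}\,S$, and $S(t_1)\le2\delta^3$. By Lemma 6, $S\le2\delta^3\exp(60/q)\le2K^{60}\delta^3$. In particular $X<\delta^2$.

Integrating (15) gives $\mu\int_{t_1}^tX\le2\delta^4+2\gamma R_2+10\sup E$. Therefore
$$\Gamma\lesssim\delta+\alpha R_2\lesssim\delta+\kappa\lesssim\delta+\alpha\ln(1/\eta),$$
where we used $\ell=\ln(1/\eta)+\ln(1/\alpha)$. The last inequality of (11) also remains strict. Hence $\rho_2(t_2)\le\delta$, and $\|r(t_2)\|\le3\delta$. ∎

### A.4 Final phase: proofs of Lemma 4 and Theorem 1

*Proof of Lemma 4.* For $t\ge T$, we have $|h_k|\ge y_0/2$. Since $h_k=\sum_ja_jd_{jk}u_{jk}$, the Cauchy–Schwarz inequality gives $h_k^2\le M_k\|\theta\|^2$. By (2), as long as $r\ne0$,
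$$\|\theta'\|\ge\frac{y_0\|r\|}{2\|\theta\|},\qquad-\|r\|'=\frac{\|\theta'\|^2}{\|r\|}\ge\frac{y_0}2\,\frac{\|\theta'\|}{\|\theta\|}.$$
So $\int_T^\infty\|\theta'\|/\|\theta\|\le2\|r(T)\|/y_0\le1$, and $\|\theta(t)\|\le\mathrm e\,\|\theta(T)\|$. The remaining trajectory has length at most $2\mathrm e\,\|r(T)\|\|\theta(T)\|/y_0$. Finally, $-\|r\|'\ge y_0^2\|r\|/(4\mathrm e^2\|\theta(T)\|^2)$. ∎

*Proof of Theorem 1.* By Lemmas 3 and 4, the flow converges to an interpolator and $\|\theta^\infty-\theta(t_2)\|\lesssim\delta\|\theta(t_2)\|$. It remains to locate $\theta(t_2)$. Below, $\zeta$ and $N_2$ are evaluated at $t_2$.

Let $\tau=\alpha(R_2(t_2)-R_2(t_1))\ge0$. Lemmas 2 and 5 give
$$\tau\le\kappa(1-P_2/P_1)+O(\delta\kappa+\delta).\tag{16}$$
By Lemma 6, (16) is an equality if $N_2\ge\delta$.

Suppose that sign $1$ is negative. Then $1-P_2/P_1\le-1/K$, so (16) forces $\kappa,\tau\lesssim\delta$. Both $\zeta$ and $\xi$ are $O(\delta)$, and $N_2=1+O(\delta)$. By Lemma 3, $\theta(t_2)$ is within $O(\delta)$ of $\mathcal M(\xi)$.

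Suppose now that sign $1$ is positive. Recall that $1-q\ge1/K$ and that $x\mapsto x+\tanh x$ has derivative in $[1,2]$. Inequality (16) and item 2 of Lemma 3 give
$$\zeta\le(1+O(\delta))\xi_\kappa+O(\delta),\quad\text{with equality if }N_2\ge\delta .$$
Item 3 reads $\alpha\sinh\zeta=q-N_2+O(\delta)$, so
$$\zeta\le\xi_{\max}+O(\delta),\quad\text{with equality if }N_2<\delta .$$
One of the two equalities holds, and hence $\zeta=\xi+O(\delta(1+\xi))$.

Moreover $\xi\lesssim\ln(1/\varepsilon)$. If $\alpha\ge\eta$, this follows from $\xi\le\ln(3/\alpha)$. Otherwise it follows from $\xi\le2\kappa\le2\alpha\ln(1/\eta)+1$. With $\delta_*=\delta\ln(1/\varepsilon)$, and since $\alpha\cosh\xi\le2$, we get
$$\zeta=\xi+O(\delta_*),\qquad N_2=q-\alpha\sinh\xi+O(\delta_*).$$
Replacing $\zeta$ by $\xi$ in Lemma 3 moves the positive neurons by $O(\delta_*\sqrt{\cosh\xi})$. Rescaling the negative neurons to total squared norm $q-\alpha\sinh\xi$ moves them by $O(\delta_*)$ if $\alpha\sinh\xi\le q/2$. Otherwise it moves them by $O(1)$, which is then $O(\sqrt{\alpha\cosh\xi})$. The output weights follow by balancedness.

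In all cases, $\operatorname{dist}(\theta^\infty,\mathcal M(\xi))\lesssim\delta_*\sqrt{\cosh\xi}$. This is at most $\varepsilon^{1/11}\sqrt{\cosh\xi}$ when $C_0$ is large. The norm estimate follows because $\mathcal N(\xi)\ge\cosh\xi$. ∎

### A.5 Smaller slopes: proof of Theorem 2

In this section, constants may depend on the data and on $(g_j,\mathsf s_j)_j$. Let $N=N_++N_-$. By (2), $\int_0^\infty\|\theta'\|^2\le2$, so $N(t)=O(1+t)$.

**Proof of (i).** We first show that $N=O(1)$ on $[0,\ell^2]$. On this interval, $\alpha N\le\sqrt\lambda$. Let $B_k=\sum_jA_j|\sigma(u_{jk})|$. Then
$$|h_k|\le B_k\le M_k+\alpha N,\qquad|r_k'|\le\sqrt{2M_k}\,\|\theta'\|.$$
Whenever $|r_k|\ge y_0/4$, (2) therefore gives $M_k+|r_k'|=O(\|\theta'\|^2)$.

Call $k$ *fitted* from each time $|r_k|$ falls to $y_0/4$ until it next rises to $y_0/2$. The bound on $|r_k'|$ shows that each index changes status $O(1)$ times. The bound on $M_k$ shows that $B=\sum_{k\text{ unfitted}}B_k$ has integral $O(1)$.

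A fitted index has $|h_k|\ge y_0/2$, hence $M_k\ge y_0/4$. Let $F\le2$ be the norm of the fitted residuals. Between changes of status, (2) gives $F'\le-y_0F/4+2B$. So $\int F=O(1)$. Since $N'=2\langle r,h\rangle=O(F+B)$, we obtain $N\le\bar N$ for a constant $\bar N$.

For $k\in I_s$, let $V_k=\sum_{J_s}(p_{jk}^+)^2$ and $H_k=\sum_{J_s}A_jp_{jk}^+$. Then
$$V_k'=2r_{s,k}H_k,\qquad V_k\le H_k\le\sqrt{\bar NV_k},\qquad r_{s,k}\ge y_0-H_k-\alpha N .$$
Thus $V_k'\ge y_0V_k$ whenever $V_k\le v_0:=y_0^2/(16\bar N)$. By hypothesis, $V_k(0)$ is a positive constant times $\lambda^2$. So $M_k\ge V_k\ge v_0$ for all $k$, from a time $O(\ell)$ until $\ell^2$. By (2), Lemma 4 applies at a time $O(\ell)$. The flow therefore converges to an interpolator, with $\sup_tN=O(1)$ and $\int_0^\infty\|r\|=O(\ell)$.

By (1), each $z_{jk}$ moves by $O(\ell)$. An initially negative one starts at $\eta\langle g_j,x_k\rangle$ with $\eta\ge\ell/c$, so it stays negative if $c$ is small. At the limit, (6) then gives
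$$P_s^2\le\sum_{J_s}A_j\langle Y_s,p_j^+\rangle+\alpha N\le b_sN_s+\alpha N .$$
Dividing by $b_s$ and summing over $s$ proves (i). ∎

**Proof of (ii).** Subsequences with $\eta\to0$ are covered by Theorem 1. We may thus assume that $\eta$ is bounded below, so that $\alpha=O(\lambda)$. By hypothesis, $\eta=o(\ell)$.

Call the two maximising neurons *leaders*. Label them, and their signs, by $1$ and $2$ so that $b_1>b_2$. Let $\vartheta=\lambda^{c}$ for a small constant $c>0$. Let $T$ be the smaller of $2\ell/b_2$ and the first time at which a non-leader has $A_j=\vartheta$ or a leader has $E_j=\vartheta$. We work on $[0,T]$.

*First step: each leader fits its block.* We have $A_j=O(\sqrt\ell)$, and so $\alpha\|p_j\|=O(\lambda\ell^{3/2})$. By (6) and (7), leader $s$ satisfies
$$A_s=\|p_s^+\|+O(\vartheta),\qquad r_s=Y_s-A_sp_s^++O(\vartheta\sqrt\ell).\tag{17}$$
A coordinate of $p_s$ decreases when it is at least $2$, so $A_s\le3\sqrt n$. With $c_0=y_0/(12\sqrt n)$, it follows that $p_{s,k}\le c_0$ implies $r_{s,k}\ge y_0/2$.

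Let $S_s$ be the first time at which $A_s=\ell^{-2}$, or $T$ if there is none. Before $S_s$, we have $r_s=Y_s+O(\ell^{-4})$. For the unit vector $\hat e=Y_s\mathbf 1_{p_s(0)>0}/b_s$, this gives $\langle p_s,\hat e\rangle'\ge(b_s-o(1))\langle p_s,\hat e\rangle$. Hence $S_s\le(1+o(1))\ell/b_s$.

If $S_s<T$, some coordinate of $p_s$ is of order $\ell^{-2}$ at time $S_s$. It grows exponentially at rate at least $y_0/2$ until it reaches $c_0$, and it stays above $c_0$. From then on $A_s\ge c_0$, so every coordinate below $c_0$ rises at speed at least $c_0y_0/2$, from a value at least $-O(\eta)$. Thus $p_s\ge c_0$ after a time $T_s=S_s+O(\ln\ell+\eta)=S_s+o(\ell)$. On $[T_s,T]$, (9) gives
$$\|r_s\|'\le-c_0^2\|r_s\|+\|r_{\bar s}\|\sum_jA_jE_j.\tag{18}$$
The last term is $O(\vartheta)$. Consequently
$$\int_{S_s}^T\|r_s\|=o(\ell),\qquad\int_0^T\|r_s^-\|=o(\ell).\tag{19}$$

*Second step: the other neurons stay small.* As long as a neuron $j\in J_s$ has kept $A_j\le\ell^{-2}$, its own part has moved by $O(1/\ell)$. Its initially negative own coordinates are therefore still negative. By (5) and (19),
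$$\ln(A_j(t)/\lambda)\le b_j\min(t,S_s)+o(\ell).\tag{20}$$
For $c$ small, every non-leader thus has $A_j\le\lambda^{1-b_j/b_s-o(1)}\le\vartheta^3$. Applied to the leaders, (20) shows that $S_s=(1+o(1))\ell/b_s$ whenever $S_s<T$.

*Third step: the foreign parts of the leaders stay small.* The vector $f_1$ increases until $S_2$. If $S_2<T$, then $S_2-T_1$ is of order $\ell$, so every coordinate of $f_1(S_2)$ is at least a positive constant times $\ell$. By (19), it later moves by $o(\ell)$. In all cases $\|f_1^-\|=O(\lambda)$, and $E_1=O(\lambda\ell)\le\vartheta^3$.

Let $t_*=\frac\ell2(1/b_1+1/b_2)$. For $c$ small, (20) gives $E_2\le2A_2\le\vartheta^3$ up to time $\min(t_*,T)$. If $t_*<T$, then (18) gives $\|r_1(t_*)\|=O(\vartheta^3)$, again for $c$ small. On $[t_*,T]$, we have $E_2'\le C\|r_1\|$ for a constant $C$. By (18), the function $\Psi=E_2+C\|r_1\|/c_0^2$ satisfies
$$\Psi'\le O(\vartheta^3)+O(A_2\|r_2\|)\,\Psi .$$
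Since $\int_0^TA_2\|r_2\|=o(\ell)$ by (19), Grönwall's lemma yields $E_2\le\vartheta^3\lambda^{-o(1)}<\vartheta$.

Neither stopping condition is met, so $T=2\ell/b_2$. Then (18) gives $\|r(T)\|=o(1)$, and (17) gives $A_s(T)^2=P_s+o(1)$. Thus $N(T)=P+Q+o(1)$, and Lemma 4 concludes. ∎

## B On the minimum norm problem

In a network of $\mathcal M(\xi)$, the positive neurons output $Pe_+-\alpha P\sinh(\xi)e_-$ on the training set. The negative neurons output $-(Q-\alpha P\sinh\xi)e_-$. The sum is $Pe_+-Qe_-=y$. Taking $\xi=0$ gives the upper bound in (3).

For any $u\in\mathbb R^n$,
$$\langle e_+-e_-,\sigma(u)\rangle\le\|u|_{I_+}\|+\alpha\|u|_{I_-}\|\le\sqrt{1+\alpha^2}\,\|u\|,$$
and the same final bound holds for $e_--e_+$. Every interpolator therefore satisfies
$$P+Q=\langle e_+-e_-,y\rangle\le\sqrt{1+\alpha^2}\sum_j|a_j|\|w_j\|\le\tfrac12\sqrt{1+\alpha^2}\,\|\theta\|^2 .$$
With $\alpha=0$, this argument also shows that $\mathcal M(0)$ consists of minimum norm ReLU interpolators. ∎

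## C On the existence and uniqueness of the flow

*Proof of Lemma 1.* By the chain rule for the Clarke subdifferential, any flow satisfies, almost everywhere,
$$a_j'=\langle r,\sigma(u_j)\rangle,\qquad w_j'=a_j\sum_kr_k\tilde d_{jk}x_k,\qquad\tilde d_{jk}\in\partial\sigma(u_{jk})\subset[\alpha,1].$$
Where $u_{jk}\ne0$, orthonormality gives $z_{jk}'=a_jr_k$. Almost everywhere on $\{t:u_{jk}=0\}$, the absolutely continuous functions $u_{jk}$ and $z_{jk}$ have zero derivative. As $\tilde d_{jk}>0$, this forces $a_jr_k=0$ there. So (1) holds, and we may take $\tilde d_{jk}=d_{jk}$. The system (1) is locally Lipschitz in $(a,z)$, which gives uniqueness.

Conversely, along a solution of (1), at almost every time we have $a_jr_k=0$ whenever $z_{jk}=0$. At such times, $L$ is differentiable at $\theta$ and $\theta'=-n\nabla L(\theta)\in-n\,\partial L(\theta)$. This gives local existence.

Differentiating $r$ gives (2). Hence $\|\theta(t)-\theta(0)\|\le\|r(0)\|\sqrt t$, and the solution is global. Finally,
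$$(a_j^2)'=2a_j\langle r,\sigma(u_j)\rangle=(\|w_j\|^2)',$$
so $|a_j|=\|w_j\|$. Then $|a_j'|\le\|r\|\,|a_j|$, which shows that $a_j$ never vanishes. ∎
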